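# LAZY OR LOST: A GAUSSIAN DICHOTOMY FOR ONLINE DISCREPANCY WALKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online discrepancy walks that choose a coefficient in $\{-1,0,+1\}$ from two numbers: the length of the arriving vector and its inner product with the current state. The Metropolis-adjusted logistic walk has this form. It rejects a few steps so as to preserve a Gaussian exactly, yet it performs about as well in experiments without the rejections. We ask whether exact invariance is needed for low discrepancy or only for its proof.

We show that it is needed. Fix a continuous symmetric rule with a mild restoring property, started from a centered isotropic Gaussian. If the rule preserves that Gaussian, its prefix discrepancy is $O(\sqrt{\log T})$. Otherwise an oblivious adversary forces discrepancy $\Omega(\sqrt T)$ with probability arbitrarily close to one. Every fully signed rule in this class fails already in dimension five. The unadjusted logistic walk, which was conjectured to be optimal, fails on two alternating unit vectors in the plane. The adjusted walk fails if it skips any fixed positive fraction of its corrections at random, or if it starts from the wrong variance.

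## 1 INTRODUCTION

In online vector balancing, vectors $v_1,\dots,v_T\in\mathbb R^d$ of Euclidean norm at most one must be signed as they arrive, so that all prefix sums stay small in $\ell_\infty$. An adversary who sees the signs can force discrepancy $\Omega(\sqrt T)$ in the plane (Spencer, 1977). We consider an oblivious adversary, who commits to the input beforehand.

In this setting, Alweiss et al. (2021) obtained logarithmic discrepancy with a linear sign bias whose slope is tuned to $T$. Kulkarni et al. (2024) showed that the optimal order is $\sqrt{\log T}$. Liu et al. (2022) attained this order with a Gaussian-preserving walk that sometimes outputs zero, and observed that parity prevents a fully signed walk from preserving a Gaussian. Aden-Ali (2026) removed the zeros by coupling three Gaussian-preserving walks. Smirnov & Vershynin (2026) preserve non-Gaussian densities, using transitions that inspect more than one inner product.

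Our starting point is the pair of logistic walks of Anonymous (2026). The adjusted walk preserves a Gaussian through a Metropolis correction. The unadjusted walk drops the correction, is nearly indistinguishable in their experiments, and is conjectured there to be optimal. This suggests a general question: *how far can such a rule deviate from Gaussian invariance and still balance vectors?* We prove that no fixed deviation is tolerable. Algorithm 1 describes the class of rules.

---

**Algorithm 1** INNERPRODUCTWALK$(v_1,\dots,v_T,\ p^\pm,\ \sigma)$

$x_0\sim\mathcal N(0,\sigma^2I_d)$
**for** $t=1,\dots,T$ **do**
  Set $\delta_t\leftarrow\pm1$ with probability $p^\pm(\langle x_{t-1},v_t\rangle,\|v_t\|_2^2)$, and $\delta_t\leftarrow0$ otherwise
  $x_t\leftarrow x_{t-1}+\delta_tv_t$, and $w_t\leftarrow x_t-x_0$
**return** $(\delta_1,\dots,\delta_T)$

---

A *rule* is a pair of continuous functions $p^\pm:\mathbb R\times(0,1]\to[0,1]$ with $p^++p^-\le1$ and $p^+(u,s)=p^-(-u,s)$. Zero vectors leave the state unchanged. The rule and $\sigma\ge0$ are fixed independently of $T$ and $d$. A rule is *restoring* if there are $\lambda>0$ and $L\ge1$ such that

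$$p^-(u,s)>0\qquad\text{for }u\ge0, \tag{1}$$

$$p^-(u,s)-e^\lambda p^+(u,s)\ge e^{-\lambda u/2}\qquad\text{for }u\ge L,\ s\in[1/100,1]. \tag{2}$$

It is *strongly restoring* if, in addition, $p^--p^+\ge\kappa$ on the range in (2), for some $\kappa>0$. Both logistic walks are restoring (Section 3). So are the probit rule and the clipped linear rule with any fixed slope.

**Theorem 1.1 (Dichotomy).** *Fix a restoring rule, $\sigma\ge0$, and $\delta\in(0,1)$.*

*(a) If every step preserves $\mathcal N(0,\sigma^2I_d)$, then on every input $\max_t\|w_t\|_\infty\le\sigma\sqrt{8\log(3T^2/\delta)}$ with probability at least $1-\delta$.*

*(b) Otherwise there is $c>0$ such that, for all sufficiently large $T$, some fixed input in $\mathbb R^T$ gives $\|w_T\|_\infty\ge c\sqrt T$ with probability at least $1-\delta$.*

**Theorem 1.2 (Five dimensions).** *If a strongly restoring rule preserves no centered isotropic Gaussian, then for every $\sigma\ge0$ the conclusion of Theorem 1.1(b) holds in $\mathbb R^5$. This includes every restoring rule that is fully signed, meaning $p^++p^-=1$.*

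The unadjusted logistic walk with parameter $\beta>1$ has $\sigma=\beta/2$ and $p^\pm(u,s)=\operatorname{sigmoid}(\mp k_su)$, where $k_s=4/(\beta^2-s)$.

**Theorem 1.3 (Two vectors).** *For every $\beta>1$ and $\delta\in(0,1)$ there are $\eta,c>0$ with the following property. For all sufficiently large $T$, on the input*

$$v_t=\big(\sqrt{1-\eta/T},\ (-1)^{t+1}\sqrt{\eta/T}\big),$$

*the unadjusted logistic walk has $\|w_T\|_\infty\ge c\sqrt T$ with probability at least $1-\delta$.*

These results refute Conjecture 4.1 of Anonymous (2026), both for the logistic walk and for every fully signed variant in our class. The order in Theorem 1.3 is exact, since the logistic rule satisfies $\mathbb E\|x_T\|_2^2\le\sigma^2d+T$. The best published lower bound we know for these randomized walks is the general $\Omega(\sqrt{\log T})$ bound of Kulkarni et al. (2024).

The proofs rest on a conserved quantity. If the first coordinates of all inputs are integer multiples of one number, the first coordinate of the state never leaves its coset. We show that, unless a Gaussian is preserved, the adversary can repeatedly prepare a vector whose coefficient has nonzero mean given this coset. The adversary then adds to that vector a component of size $\theta$ in an otherwise unused direction. The bias accumulates there to order $\theta T$, while the rule sees a perturbation of order only $\theta^2T$. We take $\theta$ to be a small multiple of $T^{-1/2}$.

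Nearly parallel pairs of vectors were used against the greedy algorithm by Czerwiński et al. (2026, Lemma 4). Producing a current by periodic driving is known in physics as stochastic pumping (Rahav et al., 2008). Theorem 1.1 is also analogous to the characterization of Gibbs states by complete passivity (Pusz & Woronowicz, 1978). We use no results from these works.

## 2 ANALYSIS

### 2.1 PRELIMINARIES

Write $b_s(u)=p^+(u,s)-p^-(u,s)$ for the drift. It is continuous, odd in $u$, and bounded by one in absolute value. A *step of length $r$* sends $z\in\mathbb R$ to $z\pm r$ with probability $p^\pm(rz,r^2)$. By rotation invariance, a rule preserves $\mathcal N(0,\sigma^2I_d)$ exactly when the steps of all lengths $r\in(0,1]$ preserve $\mathcal N(0,\sigma^2)$.

Our adversaries use private coins and never observe the walk. Averaging over the coins gives a fixed input with at least the same success probability.

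We call a kernel $P$ on a countable set *ergodic* if it has a positive recurrent state that is reached almost surely from every state. Periodicity is allowed. Let $\pi$ be its invariant law, let $(\widetilde U_i)$ be the chain, and let $|f|\le1$. The ergodic theorem gives, for each starting state $u$,

$$\operatorname{err}_N(u):=\mathbb E_u\Big|\frac1N\sum_{i<N}f(\widetilde U_i)-\pi f\Big|\longrightarrow0 .$$

**Lemma 2.1.** *Let $(U_j)$ be an adapted process on the same set. Suppose that the conditional law of $U_{j+1}$ is always within total variation $q$ of $P(U_j,\cdot)$. Then for every finite set $A$,*

$$\mathbb E\Big|\frac1n\sum_{j<n}f(U_j)-\pi f\Big|\le\max_A\operatorname{err}_N+\frac2n\sum_{j<n}\Pr[U_j\notin A]+2Nq+\frac{2N}n .$$

*Proof.* Continue the process by $P$ after time $n$. Replacing each $f(U_j)$ by $N^{-1}\sum_{i<N}f(U_{j+i})$ changes the average by at most $2N/n$. Given the past at time $j$, the next $N$ states can be coupled to the chain started at $U_j$ with failure probability at most $Nq$. This window therefore has expected error at most $\operatorname{err}_N(U_j)+2Nq$. Finally, $\operatorname{err}_N\le2$. □

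### 2.2 A FIXED-VECTOR WALK

On input $e_1/2$, the quantity $U=\langle x,e_1/2\rangle$ moves by $\pm1/4$ with probability $p^\pm(U,1/4)$. Call this kernel $K$, and put $V(u)=e^{\lambda|u|}$. For $u\ge L$,

$$KV(u)-V(u)=-(1-e^{-\lambda/4})\,V(u)\,\big[p^-(u,1/4)-e^{\lambda/4}p^+(u,1/4)\big]. \tag{3}$$

By (2) and symmetry, there are $c,C>0$ with

$$KV\le V-c\sqrt V+C\quad\text{on }\mathbb R. \tag{4}$$

By (1), the smallest nonnegative point of a coset $\alpha+\mathbb Z/4$ is accessible from the whole coset. Foster's criterion and (4) show that $K$ is ergodic on the coset, with an invariant law $\pi_\alpha$ satisfying $\pi_\alpha\sqrt V\le C/c$. Define

$$F_\alpha(y)=\int b_{1/2}(u+y/2)\,\pi_\alpha(du).$$

For a unit vector $g\perp e_1$, this is the mean coefficient of the vector $(e_1+g)/2$ when $U\sim\pi_\alpha$ and $\langle x,g\rangle=y$.

**Lemma 2.2.** *If $\alpha\notin\mathbb Z/8$, then $F_\alpha$ is not odd.*

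*Proof.* Put $b=b_{1/2}$, and let $m$ be $\pi_\alpha$ minus its reflection about zero. These two measures live on different cosets, so $m\ne0$. Since $|m|$ has an exponential moment, $\widehat m$ is real analytic and has a discrete zero set.

Suppose that $F_\alpha$ is odd. As $b$ is odd, this says $b*m=0$. The tempered distribution $\widehat b$ is then supported on the zeros of $\widehat m$. Let $\psi$ be an even Schwartz probability density with compactly supported Fourier transform. The bounded function $b*\psi$ has finite spectrum, so it is a trigonometric polynomial.

By (2), $b<0$ on $[L,\infty)$, and hence $\limsup_{u\to\infty}(b*\psi)(u)\le0$. Almost periodicity gives $b*\psi\le0$ everywhere, and oddness gives $b*\psi=0$. Rescaling $\psi$ to an approximate identity yields $b=0$, a contradiction. □

### 2.3 FROM NON-INVARIANCE TO A BIASED COEFFICIENT

We next describe what the adversary can prepare in three spare coordinates. A *source* is a symmetric law $\mu$ on $\mathbb R$ with all moments finite and variance $\tau^2>0$. It is *unmatched* unless it is a Gaussian preserved by the rule.

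A *program* is a finite list of instructions acting on a register $X\in\mathbb R^3$. An instruction does one of three things:

- *refreshes* a coordinate, replacing it by an independent sample from $\mu$;
- applies a fixed orthogonal map;
- applies a step of a fixed length to one coordinate.

Every program begins by refreshing all three coordinates, and its output is $X_1$. Section 2.4 implements programs by actual inputs.

Let $\mathcal R$ be the closure of the set of laws of $(X_1,X_2)$ produced by programs. Here convergence means convergence of the integrals of all continuous functions of polynomial growth. Let $\mathcal Y$ be the set of first marginals of $\mathcal R$. We identify random variables with their laws, and $G,G_1,G_2$ denote independent $\mathcal N(0,\tau^2)$ variables. We need two closure properties.

**(P1)** $\mathcal R$ is closed under orthogonal maps and under steps.

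**(P2)** Let $Y\in\mathcal Y$, and let $Z$ be independent of $Y$. If $Z$ has law $\mu$, the law of $G$, or the law of $G$ after one step, then $(Y,Z)\in\mathcal R$.

Property (P1) follows from continuity of the rule. For (P2), run a program whose output approximates $Y$, leave $X_1$ alone, and refresh $X_2$. For $i=2,\dots,n$, refresh $X_3$ and rotate the last two coordinates so that $X_2$ becomes $\sqrt{1-1/i}\,X_2+X_3/\sqrt i$. Now $X_2$ is a normalized sum of $n$ independent samples from $\mu$, which converges to $G$ with all moments. A final step on $X_2$ gives the remaining case.

Define Hermite polynomials by $\sum_nH_n(y)t^n/n!=e^{ty/\tau-t^2/2}$. They are complete in Gaussian $L^2$ and satisfy $\mathbb E[H_n(G)H_m(G)]=n!\,\mathbf 1_{n=m}$. For a unit vector $\xi\in\mathbb R^2$,

$$H_n(\xi_1y_1+\xi_2y_2)=\sum_{i=0}^n\binom ni\xi_1^i\xi_2^{n-i}H_i(y_1)H_{n-i}(y_2). \tag{5}$$

We will use (5) together with the fact that a homogeneous polynomial vanishing on the unit circle is zero. Put

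$$S=\{n\ge0:\ \mathbb EH_n(Y)\ne0\text{ for some }Y\in\mathcal Y\}.$$

A continuous function on $\mathbb R^2$ of polynomial growth is *null* if it integrates to zero against every law in $\mathcal R$.

**Lemma 2.3.** *If $F$ is null and $n\in S$, then $\mathbb E[F(G_1,G_2)H_i(G_1)H_{n-i}(G_2)]=0$ for $0\le i\le n$.*

*Proof.* Choose $Y\in\mathcal Y$ with $\mathbb EH_n(Y)\ne0$, independent of the Gaussians. Fix a unit vector $\xi$, and put $f(y)=\mathbb EF(y\xi+G_2\xi^\perp)$. Applying (P2) and (P1) twice gives

$$\mathbb Ef\big(aY+\sqrt{1-a^2}\,G\big)=0\qquad(|a|<1).$$

By Mehler's formula, the density of $ay+\sqrt{1-a^2}\,G$ relative to that of $G$ is $z\mapsto\sum_ma^mH_m(y)H_m(z)/m!$. For $|a|\le1/2$, each $a$-derivative of this density is bounded by the density times a polynomial in $|y|$ and $|z|$. We may therefore differentiate $n$ times under the expectation at $a=0$. This gives $\mathbb EH_n(Y)\cdot\mathbb E[f(G)H_n(G)]=0$.

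Thus $\mathbb E[F(G_1,G_2)H_n(\xi_1G_1+\xi_2G_2)]=0$ for every unit $\xi$. Now apply (5). □

The next lemma uses the fact that the drift is bounded, and so cannot be linear.

**Lemma 2.4.** *Let $I=\{i:\mathbb E[b_1(G)H_i(G)]\ne0\}$. Then $\gcd\{i-1:i\in I\}=2$.*

The proof is in Appendix A. We now show that a single non-Gaussian moment spreads to every even degree.

**Lemma 2.5.** *If the source is unmatched, then $S$ contains every even nonnegative integer.*

*Proof.* Clearly $0\in S$. Since the source is unmatched, one of the variables $Z$ in (P2) differs in law from $G$. A Gaussian is determined by its moments, so $\mathbb EH_j(Z)\ne0$ for some $j\ge1$.

*Raising the degree.* If $n\in S$, then $n+j\in S$. Indeed, take $Y\in\mathcal Y$ with $\mathbb EH_n(Y)\ne0$. For every unit $\xi$ we have $\xi_1Y+\xi_2Z\in\mathcal Y$. By (5), $\mathbb EH_{n+j}(\xi_1Y+\xi_2Z)$ is a homogeneous polynomial in $\xi$ whose coefficient of $\xi_1^n\xi_2^j$ is nonzero.

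*Lowering the degree.* If $n\in S$, $i\in I$ and $m:=n-i+1\ge1$, then $m\in S$. Suppose not. Then $H_m(\xi_1y_1+\xi_2y_2)$ is null for every unit $\xi$, so $y_1H_{m-1}(y_2)$ is null by (5). A step of length one on the first coordinate changes the expectation of this function by $\mathbb E[b_1(X_1)H_{m-1}(X_2)]$. By (P1), the function $b_1(y_1)H_{n-i}(y_2)$ is therefore null. Lemma 2.3 gives $(n-i)!\,\mathbb E[b_1(G)H_i(G)]=0$, contradicting $i\in I$.

Now let $m\ge2$ be even. Modulo $j$, the finite sums of numbers $i-1$ with $i\in I$ form a subgroup, which contains $2$ by Lemma 2.4. Hence $m+\sum_l(i_l-1)$ is a multiple of $j$ for some finite list of $i_l\in I$. Raising puts this number in $S$, and lowering brings it down to $m$. □

A *random program* is a random choice among finitely many programs. If its output law is $\nu$, write

$$f_\nu(u)=\int b_{1/2}(u+y/2)\,\nu(dy),\qquad\text{so that}\qquad\pi_\alpha f_\nu=\int F_\alpha\,d\nu .$$

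**Proposition 2.6.** *Suppose that the source is unmatched, and let $U_0$ be a random variable with $\Pr[U_0\in\mathbb Z/8]\le\delta/4$. Then some random program and some $B>0$ satisfy $\Pr[\,|\pi_{U_0}f_\nu|\ge B\,]\ge1-\delta/2$.*

*Proof.* Fix $\alpha\notin\mathbb Z/8$. If $F_\alpha$ integrated to zero against every output law, then $F_\alpha(y_1)$ would be null. By Lemmas 2.3 and 2.5, all its even Hermite coefficients would vanish. It would then be odd, contrary to Lemma 2.2.

Choose programs whose output laws $\nu_0,\nu_1,\dots$ are weakly dense among all output laws. Since $F_\alpha$ is bounded and continuous, the power series $\sum_it^i\int F_\alpha\,d\nu_i$ is not identically zero. It thus has at most countably many zeros in $(0,1)$. By Fubini's theorem, there is one $t\in(0,1)$ for which the series is nonzero at $\alpha=U_0$ with probability at least $1-\delta/4$. The series converges uniformly in $\alpha$. Truncating it and normalizing the weights $t^i$ proves the claim. □

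### 2.4 PREFIX SUMS

Call the hypotheses of Theorem 1.1(b) *setting A*, and those of Theorem 1.2 *setting B*. The *past* consists of the adversary's coins so far, the coefficients so far, and the coordinates of $x_0$ brought into use so far. The first two coordinates are in use from the start. In setting B, all five are.

**Lemma 2.7.** *In each setting there is an unmatched source with the following property. For every random program with output law $\nu$ and every $\zeta>0$, there are an integer $\ell$ and a procedure that the adversary can run repeatedly. Each run sends fewer than $\ell$ vectors and names a unit vector $g$. These vectors, and $g$, are orthogonal to $e_1,e_2$ and depend only on the adversary's coins. At the end of a run, $Y=\langle x,g\rangle$ satisfies*

$$\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(Y\mid\text{past at the start of the run}),\ \nu\big)\le\zeta/2,$$

*provided that the component of the state orthogonal to $e_1,e_2$ moves by at most one between runs.*

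*In setting A, the conditional law is exactly $\nu$, all exponential moments of $\nu$ are finite, and each run uses at most $\ell$ new coordinates. In setting B, the runs use only coordinates $3,4,5$.*

The proof is in Appendix A. Setting A refreshes by moving to an unused coordinate, and setting B refreshes by many steps of random length.

*Proof of Theorem 1.1(a).* This is the argument of Aden-Ali (2026, Theorem 2). Let $\Pi$ be the projection onto the span of the input. Invariance and Cauchy–Schwarz give $\mathbb Ee^{\langle y,w_t\rangle}\le e^{2\sigma^2\|\Pi y\|_2^2}$. Hence, for $z\ge1$,

$$\Pr\big[|w_{t,i}|>\sigma\sqrt{8z}\,\big]\le2e^{-z/\Pi_{ii}}\le2\Pi_{ii}e^{-z}.$$

Coordinates with $\Pi_{ii}=0$ stay at zero. Sum over $i$ and $t$, use $\operatorname{tr}\Pi\le T$, and take $z=\log(3T^2/\delta)$. □

*Proof of Theorems 1.1(b) and 1.2.* A fully signed restoring rule is strongly restoring, with $\kappa=\tanh(\lambda/2)$. It also preserves no Gaussian, by the parity obstruction of Liu et al. (2022): a unit step negates $\mathbb E\cos(\pi z)$, which is positive for a centered Gaussian. It therefore suffices to treat settings A and B.

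**The input.** If $\sigma=0$, first send $m$ vectors $re_1$, with independent lengths $r$ uniform on $[1/10,1]$. Once the walk has moved, its first coordinate almost surely avoids $\mathbb Z/4$. By (1), it moves with probability at least $1-\delta/4$ when $m$ is large. If $\sigma>0$, take $m=0$.

Let $U_0=\langle x,e_1/2\rangle$ at this point. Take the source from Lemma 2.7, take the random program and $B$ from Proposition 2.6, and put $f=f_\nu$.

For constants $q,\eta\in(0,1/2]$ chosen below, set $\theta=\sqrt{\eta/n}$ and play $n$ rounds. In each round, independently:

- with probability $1-q$, send $e_1/2$;
- with probability $q$, run the program and then send the *probe* $e_1/2+g/2+\theta e_2$.

A probe has squared norm $1/2+\theta^2\le1$. Let $\mathcal F_j$ be the past after $j$ rounds, and let $U_j$ be the value of $\langle x,e_1/2\rangle$ at that time. Then $U_j\in U_0+\mathbb Z/4$, and the conditional law of $U_{j+1}$ is within total variation $q$ of $K(U_j,\cdot)$.

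Let $D_j$ be the coefficient of the probe in round $j+1$, or zero if that round has no probe. The second coordinate of the final signed sum is $\theta\sum_{j<n}D_j$. The event $\mathcal E=\{\theta|x_{0,2}|\le\eta\}$ belongs to $\mathcal F_0$, and its probability tends to one as $n\to\infty$. On $\mathcal E$, the inner product seen at a probe is

$$u=U_j+Y/2+h_j,\qquad|h_j|\le\theta|x_{0,2}|+\theta^2n\le2\eta\le1 . \tag{6}$$

**Tightness.** We claim that for all sufficiently small $q$,

$$\frac1n\sum_{j<n}\mathbb E\big[|U_j|\mathbf 1_{\mathcal E}\big]\le C_1, \tag{7}$$

where $C_1$ does not depend on $q,\eta,n$ or on the accuracy $\zeta$ in Lemma 2.7.

In setting A, use $V(u)=e^{\lambda|u|}$ and assume by symmetry that $U_j\ge0$. If $U_j\ge1$ and $u\ge L$ in (6), the computation in (3) shows that the probe does not increase $V(U_j)$ in expectation. Otherwise $U_j\le L+1+|Y|/2$. The expected increase at a probe is thus at most $\int e^{\lambda(L+2+|y|/2)}\nu(dy)<\infty$. The other rounds obey (4).

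In setting B, use instead $V(u)=e^{\lambda_1|u|}$ with $\lambda_1=\kappa/20$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $KV\le(1-\lambda_1^2)V+C$. A probe at most doubles $V$. For $q\le\lambda_1^2/4$, the drift per round is therefore at most $C-\lambda_1^2V/2$.

In both settings, $\mathbb E[V(U_{j+1})-V(U_j)\mid\mathcal F_j]\le C'-c'|U_j|$ on $\mathcal E$, with $c',C'>0$ independent of the parameters. Since $\mathbb EV(U_0)<\infty$, summing gives (7).

**Parameters.** Put $\zeta=B\delta/64$, and make the following choices in order.

1. Choose $M\ge1$ with $2C_1/M\le\zeta$ and $2\nu(|y|>M)\le\zeta$. Let $A=(U_0+\mathbb Z/4)\cap[-M,M]$.
2. Choose $N$ with $\mathbb E\max_A\operatorname{err}_N\le\zeta$, for the kernel $K$ and the function $f$. This is possible by dominated convergence.
3. Choose $q$ so that (7) holds and $2Nq\le\zeta$.
4. Choose $\eta$ so that $|b_s(u+h)-b_{1/2}(u)|\le\zeta$ whenever $|u|\le2M$, $|h|\le2\eta$ and $1/2\le s\le1/2+\eta$.

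**The bias accumulates.** Let $d_j$ be the total variation distance in Lemma 2.7 for a run started in round $j+1$. On $\mathcal E$, equation (6) gives

$$\big|q^{-1}\mathbb E[D_j\mid\mathcal F_j]-f(U_j)\big|\le2d_j+\zeta+2\nu(|y|>M)+2\cdot\mathbf 1_{|U_j|>M}.$$

After multiplying by $\mathbf 1_{\mathcal E}$ and averaging over $j$, the right side has expectation at most $4\zeta$. Lemma 2.1, applied conditionally on $\mathcal F_0$, replaces the average of $f(U_j)$ by $\pi_{U_0}f$ at a cost of $3\zeta+2N/n$. The martingale differences $D_j-\mathbb E[D_j\mid\mathcal F_j]$ have variance at most $q$. Hence, for large $n$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\frac1{qn}\sum_{j<n}D_j-\pi_{U_0}f\Big|\Big]\le7\zeta+\frac{2N}n+\frac1{\sqrt{qn}}\le8\zeta .$$

By Markov's inequality, the probability that $\mathcal E$ holds and this error exceeds $B/2$ is at most $\delta/4$. Also $\Pr[\mathcal E^c]\le\delta/4$ for large $n$. Together with Proposition 2.6, we obtain, with probability at least $1-\delta$,

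$$\Big|\theta\sum_{j<n}D_j\Big|\ge\frac{qB}2\sqrt{\eta n}.$$

Take $n=\lfloor(T-m-2)/\ell\rfloor$, pad the input with zero vectors, and fix the adversary's coins. The input uses at most $T$ coordinates in setting A and five in setting B. □

The dimension in Theorem 1.1(b) must be linear in $T$ in general. Suppose that the rule preserves variance $\tau^2$ and that $0<\sigma<\tau$. The initial law has density at most $(\tau/\sigma)^d$ relative to the invariant law. Part (a), applied with failure probability $\delta(\sigma/\tau)^d$, then gives discrepancy $O(\sqrt{d+\log(T/\delta)})$.

## 3 THE LOGISTIC WALKS

### 3.1 WHAT HAPPENS WITHOUT THE CORRECTION?

For the unadjusted walk, parity alone supplies the bias, and no program is needed.

*Proof of Theorem 1.3.* Let $Q$ be the logistic step of length one, and let $\phi$ be the density of $\mathcal N(0,1/k_1)$. Following Anonymous (2026, Lemma 2.1), the function $m(z)=\phi(z+1/2)+\phi(z-1/2)$ satisfies $m(z)p^\pm(z,1)=\phi(z\pm1/2)$. Thus $Q$ is reversible with respect to $m$. On $\alpha+2\mathbb Z$, the kernel $Q^2$ is ergodic, with invariant law $\pi'_\alpha$ proportional to $m$.

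Stationarity of the mean gives $\pi'_\alpha(b_1+Qb_1)=0$. So for $f=(b_1-Qb_1)/2$,

$$\pi'_\alpha f=\pi'_\alpha b_1=\frac{\sum_{j\in\mathbb Z}(-1)^j\phi(\alpha+1/2+j)}{\sum_{j\in\mathbb Z}\phi(\alpha+1/2+j)}=:B(\alpha). \tag{8}$$

By the Jacobi triple product, the numerator equals

$$\phi(\alpha+1/2)\prod_{j\ge1}(1-e^{-k_1j})(1-e^{-k_1(j+\alpha)})(1-e^{-k_1(j-1-\alpha)}),$$

which vanishes only for $\alpha\in\mathbb Z$. Hence $B(x_{0,1})\ne0$ almost surely.

Let $\eta\le1/3$ and $\theta=\sqrt{\eta/T}$, and put $Z_t=x_{0,1}+\sum_{i\le t}\delta_i$. Then

$$\langle x_t,v_{t+1}\rangle-Z_t=\big(\sqrt{1-\theta^2}-1\big)x_{0,1}-\theta^2(Z_t-x_{0,1})+(-1)^t\theta x_{t,2}.$$

Work on the event $\{\theta\|x_0\|_1\le\eta\}$, whose probability tends to one. On this event the displayed difference is at most $3\eta$ in absolute value. Consequently, the conditional law of the next two steps of $Z$ is within total variation $2k_1\eta$ of two steps of $Q$.

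Moreover, $b_1(u)=-\tanh(k_1u/2)$, so the conditional drift of $Z_t^2$ is at most $C-|Z_t|$, with $C$ depending only on $\beta$. This gives the analogue of (7) for $U_j=Z_{2j}$.

Put $n=\lfloor T/2\rfloor$ and $D_j=(\delta_{2j+1}-\delta_{2j+2})/2$. The conditional mean of $D_j$ is within $4k_1\eta$ of $f(U_j)$. Given $\zeta>0$, apply Lemma 2.1 to $Q^2$ conditionally on $x_0$, choosing $M$ and $N$ as before and then $\eta$ small. With the martingale bound, this gives

$$\mathbb E\Big|\frac1n\sum_{j<n}D_j-B(x_{0,1})\Big|\le4\zeta$$

for all large $T$. Choose $B_0>0$ with $\Pr[|B(x_{0,1})|<B_0]\le\delta/2$, and take $\zeta=B_0\delta/16$. Then $|\sum_jD_j|\ge nB_0/2$ with probability at least $1-\delta$. Since $|w_{T,2}-2\theta\sum_jD_j|\le\theta$, the theorem follows. □

The numerator in (8) is the alternating series that determines the zero-step probability of Liu et al. (2022). At $\beta=2$, Poisson summation gives $B(\alpha)\approx-2e^{-3\pi^2/8}\sin\pi\alpha\approx-0.049\sin\pi\alpha$.

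### 3.2 PARTIAL CORRECTION AND INITIALIZATION

With $k_0=4/\beta^2$, the Metropolis-adjusted logistic rule is

$$p^\pm(u,s)=\min\Big\{\operatorname{sigmoid}(\mp k_su),\ e^{-k_0(\pm u+s/2)}\operatorname{sigmoid}\big(k_s(\pm u+s)\big)\Big\}.$$

It preserves $\mathcal N(0,\beta^2I_d/4)$.

**Corollary 3.1.** *Fix $\beta>1$. The conclusion of Theorem 1.1(b) holds for the adjusted walk after either of the following changes.*

*(i) It starts with any $\sigma\ne\beta/2$, for example at the origin.*

*(ii) At each step, independently with a fixed probability $\varepsilon>0$, it skips the correction. In this case dimension five suffices.*

*Proof.* Condition (1) is clear. For $u\ge1$, the adjusted rule has $p^+\le e^{-k_su}$ and $p^-\ge\frac12e^{-(k_s-k_0)u}$. Therefore

$$p^--e^\lambda p^+\ge e^{-k_su}\big(\tfrac12e^{k_0u}-e^\lambda\big),$$

and (2) holds with $\lambda=2k_1$ and $L$ large. The unadjusted rule also satisfies (2) with this $\lambda$ and $L$ large. The mixture in (ii) is thus strongly restoring.

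Suppose that a step of length $r$ preserves the density $\gamma$ of $\mathcal N(0,\tau^2)$. Then the flux $\gamma(z)p^+(rz,r^2)-\gamma(z+r)p^-(rz+r^2,r^2)$ is $r$-periodic and integrable, so it vanishes. Equivalently,

$$p^+(u,s)=e^{-(u+s/2)/\tau^2}\,p^-(u+s,s).$$

This identity determines $\tau$, so (i) follows from Theorem 1.1(b).

For the mixture, $p^+(u,s)/p^-(u+s,s)=\Theta(e^{-k_su})$ as $u\to\infty$. Invariance would force $k_s=\tau^{-2}$ for every $s$, which is false. Theorem 1.2 gives (ii). □

## 4 CONCLUSION

For a fixed restoring inner-product rule, exact Gaussian invariance decides between optimal discrepancy and discrepancy at least of order $\sqrt T$. The lazy steps of the adjusted logistic walk and its Gaussian initialization are both necessary.

Our constants depend on the rule and on $\delta$, and we have not made them explicit. The theorems do not cover rules tuned to the horizon, such as the self-balancing walk, or rules with several states, such as the triplet walk. We leave open whether dimension five can be lowered to two for every fully signed restoring rule.

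## REFERENCES

Ishaq Aden-Ali. Optimal online discrepancy minimization in linear time. *arXiv:2607.04388*, 2026.

Ryan Alweiss, Yang P. Liu, and Mehtaab Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, pp. 14–20, 2021.

Anonymous. Walking logistically, but lazily, for online discrepancy minimization. Submission to ICLR 2027, 2026.

Wojciech Czerwiński, Daniel Dadush, Ekin Ergen, Arka Ghosh, Sławomir Lasota, and Łukasz Orlikowski. Greedy vector balancing. *arXiv:2606.17991*, 2026.

Martin Hairer and Jonathan C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117, 2011.

G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8:227–231, 1933.

Janardhan Kulkarni, Victor Reis, and Thomas Rothvoss. Optimal online discrepancy minimization. In *STOC*, pp. 1832–1840, 2024.

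Yang P. Liu, Ashwin Sah, and Mehtaab Sawhney. A Gaussian fixed point random walk. In *ITCS*, pp. 101:1–101:10, 2022.

W. Pusz and S. L. Woronowicz. Passive states and KMS states for general quantum systems. *Communications in Mathematical Physics*, 58:273–290, 1978.

Saar Rahav, Jordan Horowitz, and Christopher Jarzynski. Directed flow in nonadiabatic stochastic pumps. *Physical Review Letters*, 101:140602, 2008.

Gleb Smirnov and Roman Vershynin. Discrepancy and Fisher information. *arXiv:2605.13107*, 2026.

Joel Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23(1):68–74, 1977.

## A PROOFS OF SECTION 2

*Proof of Lemma 2.4.* We adapt the Phragmén–Lindelöf proof of the uncertainty principle of Hardy (1933). The form of Phragmén–Lindelöf that we need is this: an entire function of order at most two, bounded by one on the sides of a sector of opening less than $\pi/2$, is bounded by one inside the sector.

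Define

$$\Phi(z)=\mathbb E\big[b_1(G)e^{zG/\tau-z^2/2}\big]=\sum_n\mathbb E[b_1(G)H_n(G)]\frac{z^n}{n!}.$$

This function is entire and odd, and it is nonzero because $b_1\ne0$. It satisfies $|\Phi(x+\mathrm iy)|\le e^{y^2/2}$. The greatest common divisor $\Delta$ in the statement is even, and $\Phi(\omega z)=\omega\Phi(z)$ whenever $|\omega|=1$ and $\omega^\Delta=1$.

If $\Delta\ge6$, then $|\Phi|\le1$ on rays spaced at angle $2\pi/\Delta<\pi/2$. So $\Phi$ is bounded.

If $\Delta\in\{0,4\}$, taking $\omega=\mathrm i$ gives also $|\Phi(x+\mathrm iy)|\le e^{x^2/2}$. For $\varepsilon>0$, the function $\Phi(z)e^{\mathrm i\varepsilon z^2}$ is then bounded by one on the positive real axis and on the ray $x=4\varepsilon y>0$. Hence it is bounded by one between these rays. Letting $\varepsilon\to0$ bounds $\Phi$ on the first quadrant, and by symmetry everywhere.

A bounded odd entire function is zero, so both cases are impossible. Thus $\Delta=2$. □

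*Proof of Lemma 2.7.* The adversary maintains orthonormal vectors $g_1,g_2,g_3$, all orthogonal to $e_1,e_2$. The register is $X_i=\langle x,g_i\rangle$. An orthogonal map is implemented by changing this frame, without sending a vector. A step of length $r$ on $X_i$ is implemented by sending $rg_i$. At the end of the run, $g=g_1$. It remains to implement refreshes.

**Setting A.** To refresh $X_i$, replace $g_i$ by an unused standard basis vector. If $\sigma>0$, the new coordinate is an independent sample from $\mu=\mathcal N(0,\sigma^2)$, which is unmatched by hypothesis.

If $\sigma=0$, also send the new basis vector once. The resulting law $\mu$ is symmetric and supported on $\{-1,0,1\}$, and it has positive variance by (1). It is therefore an unmatched source.

In both cases the implementation is exact. The absolute value of the output is at most a constant plus the sum of the absolute values of boundedly many source samples. All its exponential moments are thus finite.

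**Setting B: the source.** Let $R$ be the kernel of a step whose length is uniform on $[1/10,1]$. Put $\lambda_1=\kappa/20$, $W(z)=e^{\lambda_1|z|}$ and $\rho=1-\lambda_1^2$. For $|z|\ge10L$,

$$RW(z)\le(1-\lambda_1\kappa/10+\lambda_1^2)W(z)=\rho W(z).$$

Hence there is a constant $C$ such that

$$R^NW\le\rho^NW+C\qquad\text{for all }N\ge1. \tag{9}$$

Fix $M\ge1$. By (1) and compactness, a move toward the origin has probability bounded below, uniformly over $|z|\le M$ and $r\in[1/10,1]$. After $\lceil10M\rceil$ such moves, $|z|\le1$. One more such move gives $|z|\in[0.2,0.3]$, for an interval of lengths of size $0.1$. A last move has density bounded below on $[-0.1,0.1]$. So some power of $R$ dominates a fixed nonzero measure, uniformly over starting points in $[-M,M]$.

We use Harris' theorem in the form given by Hairer & Mattingly (2011). Suppose that a kernel satisfies $PW\le\rho W+C$ with $\rho<1$, and dominates a fixed nonzero measure uniformly on $\{W\le H\}$ for some $H>2C/(1-\rho)$. Then it has a unique invariant law. It converges to this law geometrically in total variation, with prefactor $O(1+W)$.

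Apply the theorem to a power of $R$. By uniqueness, the invariant law $\mu$ of this power is symmetric and invariant under $R$. For some $C'$ and $\rho_1<1$,

$$d_{\rm TV}\big(R^N(z,\cdot),\mu\big)\le C'\rho_1^NW(z). \tag{10}$$

The law $\mu$ has an exponential moment by (9), and it has positive variance by the minorization. It is unmatched because the rule preserves no Gaussian.

**Setting B: repeated runs.** Refresh $X_i$ by sending $N$ independent random multiples $rg_i$, with $r$ uniform on $[1/10,1]$. Write $\rho=e^{-\lambda_1a}$. If a refresh moves a coordinate from $z$ to $z'$, put

$$\chi=\big(|z'|-(|z|-aN)_+\big)_+.$$

By (9), $\mathbb E[e^{\lambda_1\chi}\mid\text{past}]\le2+C$.

Any refresh increases $\|X\|_2$ by at most its $\chi$. After the three opening refreshes of a run, the norm is at most $(\|X\|_2-aN)_++\chi_1+\chi_2+\chi_3$. This holds because the distance from $X$ to the cube $[-aN,aN]^3$ is at most its distance to the ball of radius $aN$. Orthogonal maps preserve the norm. Each step, and the movement between runs, adds at most one.

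Let $E_j$ be the expectation of $e^{\lambda_1\|X\|_2}$ at the start of run $j$. For a constant $C_2$ depending on the program but not on $N$, we obtain

$$E_{j+1}\le C_2(\rho^NE_j+1).$$

The same expectation before any instruction of run $j$ is at most $C_2E_j$. Since $E_1<\infty$, all these expectations are bounded uniformly in $j$ and $N$ once $C_2\rho^N\le1/2$.

By (10), each refresh can be coupled to a sample from $\mu$ that is independent of the past, with failure probability $O(\rho_1^N)$. A run has boundedly many refreshes and begins by refreshing the whole register. Except with probability $O(\rho_1^N)$, its output therefore equals a variable of law $\nu$ that is independent of the past at the start of the run. Taking $N$ large proves the lemma. □
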